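# Simplification of Generalized Conjugate-Gradient Algorithms with an Arbitrary Auxiliary Matrix: Complex and Real Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Joubert and Young determined when ORTHOMIN and ORTHORES reduce to short recurrences for all complex initial residuals, assuming that the auxiliary matrix $Z$ and the product $ZA$ are definite. We solve this problem for nonsingular $A$ and arbitrary $Z$, possibly indefinite, non-Hermitian, or singular. Unless the iteration always stops before truncation takes effect, a case which we characterize by a rank formula, ORTHOMIN($s$) and ORTHORES($s$) are exact if and only if $ZA=P(A)^*Z$ for a polynomial $P$ of degree at most $s$. For real matrices and real residuals this identity is not necessary, even when $Z$ and $ZA$ are definite. If $s+3$ steps are possible from some real residual, the correct condition is that $E=ZA-P(A)^TZ$ and $EA$ be skew-symmetric. Under the same provisos, agreement with the full method for $s+2$ steps (complex data) or $s+3$ steps (real data), on a set of positive measure, already implies exactness. For $s\ge1$ neither number can be lowered.

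## 1. INTRODUCTION

We consider a linear system
$$Au=b \tag{1.1}$$
of order $N$ over the field $\mathbb F=\mathbb R$ or $\mathbb C$, with $A$ nonsingular. Write $r^{(j)}=b-Au^{(j)}$, $r=r^{(0)}$, $(x,y)=x^*y$, and $K_j(r)=\operatorname{span}\{r,Ar,\dots,A^{j-1}r\}$. For an auxiliary matrix $Z$, the generalized conjugate-gradient iterates of Young and Jea [18] are specified by
$$u^{(j)}-u^{(0)}\in K_j(r),\qquad (y,Zr^{(j)})=0\quad\text{for all } y\in K_j(r). \tag{1.2}$$
The algorithms ORTHODIR, ORTHOMIN, and ORTHORES compute these iterates by recurrences whose length grows with $j$. The simplification problem asks when the recurrences can be truncated without altering the result.

Faber and Manteuffel solved the problem for ORTHODIR, first when $H=ZA$ is Hermitian positive definite [5] and then when $H$ is *definite*, meaning that $(x,Hx)\neq0$ for every complex $x\ne0$ [6]. Joubert and Young [9] treated the other two algorithms. Let $\bar d$ be the degree of the minimal polynomial of $A$. They proved that, for $Z$ and $H$ definite, ORTHOMIN($s$) and ORTHORES($s$) reproduce (1.2) for every $r\in\mathbb C^N$ if and only if $\bar d\le s+1$ or
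$$ZA=P(A)^*Z\quad\text{for some polynomial $P$ with }\deg P\le s. \tag{1.3}$$
Consequently all three algorithms simplify together when $\bar d>s+2$ [9, Theorem 5.8].

For positive definite inner products, the theory was later clarified and given new proofs by Liesen and Saylor [11], Liesen and Strakoš [12], and Faber, Liesen, and Tichý [4]. Voevodin and Tyrtyshnikov [16, 17] obtained a condition of the type (1.3) for nonderogatory $A$ and $s$ small compared with $N$; we know their work through the accounts in [11, 12]. A footnote in [9] mentions a more general unpublished argument of Faber and Manteuffel without stating its scope. Coupled recurrences [1, 2] are a separate extension, which we do not consider.

These results leave two questions. First, Jea and Young [7] showed that indefinite auxiliary matrices can give short recurrences, and derived Lanczos methods in this way. What is the necessary condition for such $Z$? The proof in [9] restricts $A$ to small invariant subspaces and extracts orthogonal eigenvectors. Without definiteness the restricted form may vanish, and $A$ need not be diagonalizable. Second, a real system has real residuals. Does (1.3) remain necessary if only these are admitted?

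Our results are as follows.

1. For complex data and every $Z$, the theorem of [9] holds with $\bar d$ replaced by
$$\nu(A,Z)=\min\{\deg g+\deg h+\operatorname{rank}\,(g(A)^*Zh(A))\}, \tag{1.4}$$
where $g$ and $h$ range over the nonzero polynomials (Theorem 5.3). For definite $Z$ one has $\nu=\bar d$.

2. For real data and every $Z$ that permits $s+3$ steps from some residual, (1.3) must be replaced by the weaker requirement that $E=ZA-P(A)^TZ$ and $EA$ be skew-symmetric (Theorem 5.2).

3. Put $m=s+2$ for complex data and $m=s+3$ for real data, and suppose $m$ steps are possible from some residual. Then either ORTHOMIN($s$) and ORTHORES($s$) are exact, or they depart from (1.2) within $m$ steps for almost every residual (Theorem 5.2).

For indefinite real $Z$ we do not classify the borderline case in which $s+2$ steps, but not $s+3$, are possible. Example 8.3 shows that it contains further exceptions.

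The proof attaches a polynomial to each starting vector, shows that it is constant along Krylov spaces, and then shows by differentiation that it is constant altogether. Several ingredients are borrowed. Replacing $r$ by $(A-aI)r$ is a device used in [4]. The use of the first discarded coefficient goes back to [5, 6]; see also [9, Lemma 4.7]. Perturbing a generic linear dependence is standard in the theory of locally linearly dependent operators [3, 15].

Section 2 describes the algorithms, and Section 3 explains the number (1.4). Section 4 treats a single semiorthogonalization process, and Section 5 deduces the main theorems. Section 6 sharpens them for real definite matrices. Section 7 shows that indefinite matrices make the case $s>1$ much richer, and Section 8 contains counterexamples.

## 2. ORTHODIR, ORTHOMIN, AND ORTHORES

Throughout, $A,Z\in\mathbb F^{N\times N}$, $A$ is nonsingular, $H=ZA$, and $s\ge0$. We write $K(r)$ for the union of the spaces $K_j(r)$. For $G\in\mathbb F^{N\times N}$ put
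$$\Delta_k(r,G)=\det\big[(A^ir,GA^jr)\big]_{0\le i,j<k},\qquad \Delta_0=1 .$$
We call $r$ *$k$-regular for $G$* if $\Delta_1,\dots,\Delta_k$ are nonzero, and *$k$-admissible* if it is $k$-regular for both $Z$ and $H$. The determinants are polynomials in the real coordinates of $r$. Hence, if one vector of $\mathbb F^N$ has either property, almost all do. For definite $G$, a vector is $k$-regular exactly when $\dim K(r)\ge k$.

If $\Delta_j\ne0$, there is a unique monic polynomial $\pi_j$ of degree $j$ such that $v_j=\pi_j(A)r$ satisfies $(y,Gv_j)=0$ for all $y\in K_j(r)$. Moreover,
$$(v_j,Gv_j)=(A^jr,Gv_j)=\Delta_{j+1}/\Delta_j. \tag{2.1}$$

In the following truncated algorithms, terms with negative index are omitted. The full algorithms are obtained by starting each sum at $i=0$.

ORTHODIR($s+1$) starts from $q^{(0)}=r$ and sets
$$q^{(j+1)}=Aq^{(j)}+\sum_{i=j-s}^{j}\beta_{j+1,i}\,q^{(i)},$$
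with $(q^{(i)},Hq^{(j+1)})=0$ for the indices in the sum.

ORTHOMIN($s$) sets
$$p^{(j)}=r^{(j)}+\sum_{i=j-s}^{j-1}\alpha_{j,i}\,p^{(i)},$$
with $(p^{(i)},Hp^{(j)})=0$ for the indices in the sum. In both algorithms, $u^{(j+1)}-u^{(j)}$ is the multiple of the $j$th direction that makes $Zr^{(j+1)}$ orthogonal to that direction.

ORTHORES($s$) sets
$$r^{(j+1)}=-\lambda_j\Big(Ar^{(j)}-\sum_{i=j-s}^{j}\sigma_{j+1,i}\,r^{(i)}\Big),\qquad \lambda_j^{-1}=\sum_{i=j-s}^j\sigma_{j+1,i},$$
with $(r^{(i)},Zr^{(j+1)})=0$ for the indices in the sum, and updates the iterate accordingly.

Take $G=Z$. Cramer's rule gives $\pi_j(0)=(-1)^j\Delta_j(r,H)/\Delta_j(r,Z)$. If $r$ is $k$-admissible, then (1.2) has a unique solution for each $j\le k$, and
$$r^{(j)}=v_j/\pi_j(0). \tag{2.2}$$
In the full ORTHORES algorithm, evaluation of the polynomial recurrence at zero gives $\lambda_j^{-1}=-\pi_{j+1}(0)/\pi_j(0)$. In view of (2.1), $k$-admissibility therefore says that $k$ steps of that algorithm involve no division by zero. This is what we mean by saying that $k$ steps are possible.

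We call ORTHOMIN($s$) or ORTHORES($s$) *exact over $\mathbb F$* if, for every $k$ and every $k$-admissible $r\in\mathbb F^N$, it produces the iterates $u^{(1)},\dots,u^{(k)}$ of (1.2). We call ORTHODIR($s+1$) *exact over $\mathbb F$* if, whenever $r\in\mathbb F^N$ is $k$-regular for $H$, it produces the directions $q^{(0)},\dots,q^{(k-1)}$ of the full algorithm. For definite matrices and $\mathbb F=\mathbb C$ these are the notions of [9].

A vector that is $k$-regular for $G$ satisfies *condition* C($s,k$) *for $G$* if
$$(A^ir,GAv_j)=0\qquad\text{whenever } i\ge0\text{ and } i+s<j<k .$$
The condition is void for $k\le s+1$. The next lemma restates the reductions of [9, Section 5], which draw on [16, 17], for a single starting vector.

**LEMMA 2.1.** *(i) If $r$ is $k$-regular for $H$, then ORTHODIR($s+1$) produces the directions $q^{(0)},\dots,q^{(k)}$ of the full algorithm if and only if* C($s,k$) *holds for $H$.*

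*(ii) If $r$ is $k$-admissible, then each of ORTHOMIN($s$) and ORTHORES($s$) produces $u^{(1)},\dots,u^{(k)}$ if and only if* C($s,k$) *holds for $Z$.*

*Proof.* For $j<k$ write $z\pi_j=\pi_{j+1}+\sum_{i\le j}h_{ij}\pi_i$. By (2.1), the matrix $[(A^ir,Gv_l)]_{i,l<k}$ is lower triangular and nonsingular. Thus C($s,k$) holds if and only if $h_{ij}=0$ for $i+s<j<k$, and also if and only if $Av_j\in\operatorname{span}\{v_{j-s},\dots,v_{j+1}\}$ for all $j<k$. As long as the earlier vectors are correct, the truncated orthogonality conditions form a nonsingular triangular system and so determine their coefficients uniquely. Taking $G=H$ proves (i). Taking $G=Z$ and using (2.2) proves (ii) for ORTHORES.

For $j<k$, the difference $u^{(j+1)}-u^{(j)}$ equals $f(A)r$ with $\deg f=j$, and $Hf(A)r$ is orthogonal to $K_j(r)$. It is therefore a nonzero multiple of the full ORTHODIR direction $q^{(j)}$. So ORTHOMIN($s$) produces the required iterates exactly when each $p^{(j)}$, $j<k$, is a nonzero multiple of $q^{(j)}$.

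Expand $r^{(j)}=\sum_{i\le j}g_{ij}q^{(i)}$, where $g_{jj}\ne0$. By induction on $j$, the last requirement is that $g_{ij}=0$ for $i+s<j<k$. By triangularity this means $(A^ir,Hr^{(j)})=0$ for the same indices. Since $H=ZA$, this is C($s,k$) for $Z$. ∎

## 3. CONDITIONS FOR BREAKDOWN

In this section $\mathbb F=\mathbb C$, and we determine how many steps are possible from a typical residual. Generic breakdown of Lanczos methods was studied by Joubert [8]. The following lemma is a Krylov-space analogue of Rado's theorem on independent transversals [14].

Let $\chi$ be the minimal polynomial of $A$. For a matrix $L$ with $N$ columns, put
$$\tau(L)=\min_{h\ne0}\{\deg h+\operatorname{rank}Lh(A)\}.$$
Replacing $h$ by $\gcd(h,\chi)$ does not change the range of $h(A)$. The minimum may therefore be taken over the finitely many monic divisors of $\chi$.

**LEMMA 3.1.** *For every $r$ we have $\dim LK_k(r)\le\min\{k,\tau(L)\}$, with equality outside a proper algebraic subset of $\mathbb C^N$.*

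*Proof.* Division by $h$ gives $K_k(r)\subseteq K_{\deg h}(r)+\operatorname{range}h(A)$, which proves the inequality.

Let $\rho$ be the largest integer such that $Lr,\dots,LA^{\rho-1}r$ are independent for some $r$. They are then independent on the complement $O$ of a proper algebraic set. It suffices to prove $\tau(L)\le\rho$.

For $r\in O$ there is a unique monic $p_r$ of degree $\rho$ with $Lp_r(A)r=0$, and it depends analytically on $r$. Choose $r_0\in O$ for which $h=\gcd(p_{r_0},\chi)$ has least degree. For $r$ near $r_0$, no root of $\chi$ has greater multiplicity in $p_r$ than in $p_{r_0}$. Hence $\gcd(p_r,\chi)$ divides $h$, and so equals $h$.

It follows that the derivative $\dot p$ of $p_r$ at $r_0$, in any direction $y$, is a multiple of $h$ of degree less than $\rho$. Such polynomials form a space of dimension $\rho-\deg h$. Differentiation of $Lp_r(A)r=0$ gives
$$Lp_{r_0}(A)y=-L\dot p(A)r_0 .$$
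Thus $\operatorname{rank}Lh(A)=\operatorname{rank}Lp_{r_0}(A)\le\rho-\deg h$. ∎

**THEOREM 3.2.** *A complex vector that is $k$-regular for $G$ exists if and only if $k\le\nu(A,G)$. Moreover $\nu(A,H)=\nu(A,Z)$, so a $k$-admissible complex vector exists if and only if $k\le\nu(A,Z)$.*

*Proof.* Let $W=[w,\bar Aw,\dots,\bar A^{k-1}w]$ and
$$M(w,r)=W^TG\,[r,Ar,\dots,A^{k-1}r].$$
For fixed $w$, Lemma 3.1 shows that the largest rank of $M(w,r)$ is
$$\min\Big\{k,\ \min_{h\mid\chi}\big(\deg h+\operatorname{rank}W^TGh(A)\big)\Big\}.$$
Apply the lemma again, with $\bar A$ in place of $A$, to each of the finitely many matrices $L=(Gh(A))^T$. For generic $w$ the ranks of $W^TGh(A)$ simultaneously take their largest values, which are
$$\min\Big\{k,\ \min_{g\ne0}\big(\deg g+\operatorname{rank}g(A)^*Gh(A)\big)\Big\}.$$
Hence $\det M\not\equiv0$ if and only if $k\le\nu(A,G)$.

Now $\Delta_k(r,G)=\det M(\bar r,r)$. A polynomial in $(w,r)$ that vanishes at $(\bar r,r)$ for all $r$ in a set of positive measure is identically zero, as the substitution $w=x-iy$, $r=x+iy$ shows. So $\Delta_k(\cdot,G)\not\equiv0$ exactly when $k\le\nu(A,G)$, which proves the first assertion. The second follows because $A$ is nonsingular and commutes with $h(A)$. ∎

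Taking $g=1$ and $h=\chi$ gives $\nu\le\bar d$. For definite $G$ the theorem gives $\nu(A,G)=\bar d$.

## 4. CHARACTERIZATION OF CONDITION C($s,k$)

Fix any $G\in\mathbb F^{N\times N}$ and put $n=s+1$. We say that *condition* E($s$) *holds for $G$* if there is a polynomial $P$ over $\mathbb F$, of degree at most $s$, such that $E=GA-P(A)^*G$ satisfies
$$E=0\quad(\mathbb F=\mathbb C),\qquad\quad E^T=-E\ \text{ and }\ (EA)^T=-EA\quad(\mathbb F=\mathbb R).$$

To treat both fields together, we introduce a complex vector space $V$, an operator $T$ on $V$, a bilinear form $[\cdot,\cdot]$, and a map $r\mapsto\hat r$ from $\mathbb F^N$ to $V$.

- If $\mathbb F=\mathbb R$, take $V=\mathbb C^N$, $T=A$, $[x,y]=x^TGy$, and $\hat r=r$.
- If $\mathbb F=\mathbb C$, take $V=\mathbb C^N\times\mathbb C^N$, $T(w,r)=(\bar Aw,Ar)$, $[(w,r),(w',r')]=w^TGr'$, and $\hat r=(\bar r,r)$.

In both cases the moments $\mu_{ij}(x)=[T^ix,T^jx]$ satisfy $\mu_{ij}(\hat r)=(A^ir,GA^jr)$. Also, a polynomial on $V$ is identically zero if it vanishes at $\hat r$ for all $r$ in a set of positive measure.

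Define $K_j(x)$, $K(x)$, $\Delta_j(x)$, and $v_j(x)$ as before, now using $T$ and $[\cdot,\cdot]$. Where $\Delta_j(x)\ne0$, put
$$c_{ij}(x)=[T^ix,Tv_j(x)].$$
Then $\Delta_jc_{ij}$ is a polynomial on $V$, and $c_{ij}(\hat r)=(A^ir,GAv_j)$.

In Lemmas 4.2–4.4 we assume that
$$\Omega=\{x\in V:\Delta_n(x)\Delta_{n+1}(x)\ne0\}$$
is nonempty. For $x\in\Omega$ there is a unique polynomial $P_x$ of degree at most $s$ for which the bilinear form
$$e_x(y,y')=[y,Ty']-[P_x(T)y,y']$$
satisfies
$$e_x(x,y)=0 \tag{4.1}$$
for all $y\in K_n(x)$. Its coefficients are rational functions of $x$.

Since $e_x(x,v_j)=c_{0j}(x)$ for $j=n,n+1$, equation (4.1) extends to $K_{n+1}(x)$ if $c_{0,n}(x)=0$. It extends to $K_{n+2}(x)$ if also $c_{0,n+1}(x)=0$. We shall work with the hypothesis
$$c_{0,n}=c_{0,n+1}=c_{1,n+1}=0\quad\text{on }\Omega. \tag{4.2}$$

The first lemma is the familiar isotropy of the Krylov spaces of a skew-Hamiltonian operator [13].

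**LEMMA 4.1.** *Let $e$ be a bilinear form on a $T$-invariant subspace $W$, with $e(y,y)=e(y,Ty)=0$ for all $y\in W$. Then $e$ vanishes on $K(y)\times K(y)$ for every $y\in W$.*

*Proof.* By polarization, $e$ is skew and $e(y,Ty')=-e(y',Ty)=e(Ty,y')$. Hence $e(T^iy,T^jy)=e(y,T^{i+j}y)$ is both symmetric and skew in $i,j$. ∎

**LEMMA 4.2.** *If $\mathbb F=\mathbb C$ and $c_{0,n}=0$ on $\Omega$, then (4.2) holds.*

*Proof.* Let $x=(w,r)\in\Omega$, and put $x'=(w,(A-a)r)$ and $x''=((\bar A-a)w,r)$. Both $\Delta_k(x')$ and $\Delta_k(x'')$ are polynomials in $a$ in which $a^k$ has coefficient $(-1)^k\Delta_k(x)$. We may therefore choose $a$ so that $x',x''\in\Omega$.

For all polynomials $f,g$,
$$[f(T)x',g(T)x']=[f(T)x,g(T)(T-a)x].$$
Since (4.1) holds on $K_{n+1}(x)$, the polynomial $P_x$ satisfies the equations that define $P_{x'}$. Thus $P_{x'}=P_x$. Now $c_{0,n}(x')=0$ gives (4.1) on $(T-a)K_{n+1}(x)$, and hence on $K_{n+2}(x)$. This proves that $c_{0,n+1}=0$ throughout $\Omega$.

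Applying this conclusion at $x''$, we obtain
$$[(T-a)x,Ty]=[(T-a)P_{x''}(T)x,y]\qquad\text{for }y\in K_{n+2}(x).$$
The right side vanishes for $y=v_{n+1}(x)$. Therefore $c_{1,n+1}(x)=a\,c_{0,n+1}(x)=0$. ∎

**LEMMA 4.3.** *If (4.2) holds, then $e_x$ vanishes on $K(x)\times K(x)$ for every $x\in\Omega$.*

*Proof.* Fix $x\in\Omega$ and put $x_a=(T-a)x$. The coefficient of $a^{2k}$ in $\Delta_k(x_a)$ is $\Delta_k(x)$, so $x_a\in\Omega$ for all but finitely many $a$.

(1) *The polynomial is unchanged by a shift.* Since $\Delta_{n+1}(x)\ne0$, there is a polynomial $Q$ of degree at most $n$ with
$$[Tx,Ty]=[Q(T)x,y]\qquad\text{for }y\in K_{n+1}(x).$$
Because $c_{1,n+1}(x)=0$, this identity extends to $K_{n+2}(x)$, as does (4.1). For $x_a\in\Omega$ and $y\in K_{n+1}(x_a)\subseteq K_{n+2}(x)$ we thus have
$$[(Q-aP_x)(T)x,y]=[x_a,Ty]=[P_{x_a}(T)x_a,y].$$
Consequently the polynomial $R_a=(z-a)P_{x_a}-Q+aP_x$, of degree at most $n$, satisfies
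$$[R_a(T)x,T^j(T-a)x]=0,\qquad 0\le j\le n .$$
The determinant of this system is $\det[\mu_{i,j+1}(x)-a\mu_{ij}(x)]_{0\le i,j\le n}$, a polynomial in $a$ with leading coefficient $\pm\Delta_{n+1}(x)$. So $R_a=0$ for all but finitely many $a$.

Evaluation at $z=a$ gives $Q(a)=aP_x(a)$ for these $a$, whence $Q=zP_x$. The equation $R_a=0$ now reads $P_{x_a}=P_x$.

(2) *Passage to the whole Krylov space.* We claim that $e_x(y,y)=e_x(y,Ty)=0$ whenever $x\in\Omega$ and $y=f(T)x$ with $f$ monic. We use induction on $\deg f$. For $f=1$ the claim follows from (4.1) on $K_{n+1}(x)$.

Let $f=(z-a)f_1$. For all but finitely many $a$, step (1) gives $e_{x_a}=e_x$, and the induction hypothesis at $x_a$ proves the claim. The remaining values of $a$ follow by continuity. By homogeneity the claim holds for every $y\in K(x)$, and Lemma 4.1 applies. ∎

If $A$ is derogatory, no single Krylov space fills $\mathbb F^N$, and different Krylov spaces could carry different polynomials. The next lemma excludes this.

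**LEMMA 4.4.** *Assume (4.2) and at least one of the following:*

*(i) $\Delta_{n+2}\not\equiv0$; (ii) $\mathbb F=\mathbb C$; (iii) $A$ is diagonalizable.*

*Then $P_x$ is independent of $x$, and* E($s$) *holds for $G$.*

*Proof.* Fix $x\in\Omega$, with $\Delta_{n+2}(x)\ne0$ in case (i). Let $\delta_y$ be the derivative of $P_x$ at $x$ in the direction $y\in V$. It is a polynomial of degree at most $s$, linear in $y$. We show that $\delta_y=0$.

(1) *A rank estimate.* On infinite arrays $\omega=(\omega_{ij})_{i,j\ge0}$ define commuting shifts by $(X\omega)_{ij}=\omega_{i+1,j}$ and $(Y\omega)_{ij}=\omega_{i,j+1}$. Write $\mu=(\mu_{ij}(x))$. Its rank is at least $n+1$, and at least $n+2$ in case (i).

If $\eta$ is a nonzero polynomial, division by $\eta$ expresses every row of $\mu$ in terms of the first $\deg\eta$ rows and the rows of $\eta(X)\mu$. Thus
$$\operatorname{rank}\mu\le\deg\eta+\operatorname{rank}\eta(X)\mu. \tag{4.3}$$
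An eigenvector of $Y$ has rank one, and every nonzero finite-dimensional $Y$-invariant space contains an eigenvector. We conclude:

$(*)$ If $\operatorname{rank}\mu\ge k+2$, then $\{\eta(X)\mu:\deg\eta\le k\}$ contains no nonzero $Y$-invariant subspace.

(2) *Differentiation.* Define arrays by
$$\varphi^y_{ij}=e_x(T^iy,T^jx),\qquad \psi^y_{ij}=e_x(T^ix,T^jy).$$
They are linear in $y$, and $\varphi^{Ty}=X\varphi^y$, $\psi^{Ty}=Y\psi^y$. By Lemma 4.3, the identity $e_x(T^ix,T^jx)=0$ holds throughout $\Omega$. Its derivative in the direction $y$ is
$$\varphi^y+\psi^y=\delta_y(X)\mu. \tag{4.4}$$
Put $\eta_y=\delta_{Ty}-z\delta_y$, which has degree at most $n$. Equation (4.4), for $y$ and for $Ty$, gives
$$\eta_y(X)\mu=(Y-X)\psi^y. \tag{4.5}$$

(3) *Cases (i) and (ii).* As $y$ ranges over $V$, the arrays (4.5) form a $Y$-invariant space. In case (i) they vanish by $(*)$ with $k=n$.

In case (ii), let $y=(w',r')$ and $y'=(0,r')$. The definition of the form gives $\psi^y=\psi^{y'}$ and $\varphi^{y'}=0$. Hence $\psi^y=\delta_{y'}(X)\mu$ by (4.4). The arrays $\psi^y$ form a $Y$-invariant space, so they vanish by $(*)$ with $k=n-1$. Again the arrays (4.5) vanish.

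In either case (4.3) forces $\eta_y=0$, because $\operatorname{rank}\mu>n$. Therefore $\delta_{T^ky}=z^k\delta_y$ for every $k$. The left side has degree at most $s$, so $\delta_y=0$.

(4) *Case (iii).* Here $T$ is diagonalizable. Write $x=\sum x_\lambda$, with $Tx_\lambda=\lambda x_\lambda$ and distinct $\lambda$. Each $x_\lambda$ lies in $K(x)$, so Lemma 4.3 gives
$$(\lambda'-P_x(\lambda))\,[x_\lambda,x_{\lambda'}]=0 .$$
Since $\operatorname{rank}\mu\ge n+1$, at least $n+1$ eigenvalues $\lambda$ have a partner $\lambda'$ with $[x_\lambda,x_{\lambda'}]\ne0$. These inequalities persist near $x$ and fix the values of $P_x$ at $n+1$ points. Hence $\delta_y=0$.

(5) *Conclusion.* The rational map $x\mapsto P_x$ has zero derivative on a nonempty open set, so it is a constant $P$. The corresponding form $e$ satisfies $e(x,x)=e(x,Tx)=0$ on $\Omega$, and hence on $V$.

If $\mathbb F=\mathbb R$, evaluation at a real point of $\Omega$ shows that $P$ is real, and the two identities say that $E$ and $EA$ are skew-symmetric. If $\mathbb F=\mathbb C$, the first identity reads $w^T(GA-P(\bar A)^TG)r=0$ for all $w,r$. Thus $GA=\bar P(A)^*G$, where $\bar P$ has the conjugate coefficients. ∎

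From now on,
$$m=s+2\quad\text{if }\mathbb F=\mathbb C,\qquad m=s+3\quad\text{if }\mathbb F=\mathbb R .$$

**THEOREM 4.5.** *If* E($s$) *holds for $G$, then* C($s,k$) *holds for every $k$ and every $k$-regular $r\in\mathbb F^N$. Conversely, if* C($s,m$) *holds on a set of $m$-regular vectors of positive measure in $\mathbb F^N$, then* E($s$) *holds for $G$.*

*Proof.* Under E($s$) we have $(y,Ey')=0$ for $y,y'\in K(r)$. This is trivial over $\mathbb C$ and follows from Lemma 4.1 over $\mathbb R$. For $i+s<j<k$ we therefore have
$$(A^ir,GAv_j)=(P(A)A^ir,Gv_j)=0 .$$

For the converse, the hypothesis implies that $\Omega$ is nonempty. Over $\mathbb C$ it gives $\Delta_nc_{0,n}\equiv0$, and Lemmas 4.2 and 4.4(ii) apply. Over $\mathbb R$ it gives all three identities in (4.2), as well as $\Delta_{n+2}\not\equiv0$, and Lemma 4.4(i) applies. ∎

## 5. CHARACTERIZATION OF THE EXACT TRUNCATED ALGORITHMS

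The three algorithms involve two different forms. Condition E($s$) does not distinguish between them.

**LEMMA 5.1.** *Condition* E($s$) *holds for $Z$ if and only if it holds for $H$, with the same polynomial.*

*Proof.* The two matrices $E$ are related by $E_H=E_ZA$, which settles the complex case. If $E$ and $EA$ are skew-symmetric, then $EA=A^TE$. Hence $EA^k$ is skew-symmetric for every integer $k$, positive or negative. This settles the real case. ∎

We may therefore speak simply of condition E($s$).

**THEOREM 5.2.** *Let $A\in\mathbb F^{N\times N}$ be nonsingular and $Z\in\mathbb F^{N\times N}$ arbitrary. Let $m=s+2$ for $\mathbb F=\mathbb C$ and $m=s+3$ for $\mathbb F=\mathbb R$. Suppose that some vector in $\mathbb F^N$ is $m$-admissible. The following are equivalent.*

1. *ORTHOMIN($s$) is exact over $\mathbb F$.*
2. *ORTHORES($s$) is exact over $\mathbb F$.*
3. *One of these two algorithms produces the iterates $u^{(1)},\dots,u^{(m)}$ of (1.2) for a set of initial residuals of positive measure.*
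4. *ORTHODIR($s+1$) produces the directions $q^{(0)},\dots,q^{(m)}$ of the full algorithm for a set of initial residuals of positive measure.*
5. *For some polynomial $P$ over $\mathbb F$ of degree at most $s$, the matrix $E=ZA-P(A)^*Z$ is zero (if $\mathbb F=\mathbb C$), or $E$ and $EA$ are skew-symmetric (if $\mathbb F=\mathbb R$).*

*These conditions imply that ORTHODIR($s+1$) is exact over $\mathbb F$. The converse holds if some vector in $\mathbb F^N$ is $(m+1)$-regular for $H$.*

*Proof.* By Lemma 5.1, Theorem 4.5, and Lemma 2.1, statement 5 implies statement 4 and the exactness of all three algorithms. Almost every vector is $m$-admissible, so each of 1 and 2 implies 3.

In 3 and 4 we may discard the null set of vectors that are not $m$-admissible. Lemma 2.1 then gives C($s,m$), for $Z$ or for $H$, on a set of positive measure. Theorem 4.5 and Lemma 5.1 yield 5.

Finally, if one vector is $(m+1)$-regular for $H$, then almost all are, and exactness of ORTHODIR($s+1$) implies 4. ∎

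The proof that E($s$) implies exactness does not use the admissibility hypothesis. Over $\mathbb C$ we can remove that hypothesis altogether.

**THEOREM 5.3.** *Let $A\in\mathbb C^{N\times N}$ be nonsingular, let $Z\in\mathbb C^{N\times N}$ be arbitrary, and let $\nu=\nu(A,Z)$ be given by (1.4). Then, over $\mathbb C$:*

*(i) ORTHOMIN($s$) is exact $\iff$ ORTHORES($s$) is exact $\iff$ $\nu\le s+1$ or (1.3) holds.*

*(ii) ORTHODIR($s+1$) is exact $\iff$ $\nu\le s+2$ or (1.3) holds.*

*Proof.* By Theorem 3.2, vectors that are $k$-admissible, or $k$-regular for $H$, exist precisely for $k\le\nu$. If $\nu\le s+1$ in (i), or $\nu\le s+2$ in (ii), the conditions required by Lemma 2.1 are void. Otherwise Theorem 5.2 applies. ∎

For definite $Z$ and $H$ we have $\nu=\bar d$, and we recover the characterizations in [6] and [9].

## 6. THE REAL DEFINITE CASE

Real systems with definite $Z$ and $H$ are the original setting of [18]. Here the borderline case of Theorem 5.2 can be settled for ORTHOMIN and ORTHORES, and E($s$) has a simple interpretation. We need the following observation, whose argument is standard for normal matrices (compare [6]).

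**LEMMA 6.1.** *Let $G$ be definite and $\dim K(r)=\bar d$. Suppose that, for some polynomial $P$, we have $(x,GAy)=(P(A)x,Gy)$ for all $x,y$ in the complex span of $K(r)$. Then $A$ is diagonalizable, and $P(\lambda)=\bar\lambda$ for each eigenvalue $\lambda$.*

*Proof.* The restriction of $A$ to this span has the same minimal polynomial as $A$. If $y$ is an eigenvector in the span with eigenvalue $\lambda$, then $\lambda(y,Gy)=\overline{P(\lambda)}(y,Gy)$, so $P(\lambda)=\bar\lambda$. If moreover $y=(A-\lambda)y'$ with $y'$ in the span, then
$$(y,Gy)=(\overline{P(\lambda)}-\lambda)(y,Gy')=0,$$
which is impossible. ∎

**THEOREM 6.2.** *Let $\mathbb F=\mathbb R$, and let $Z$ and $H$ be definite.*

*(i) ORTHOMIN($s$) is exact $\iff$ ORTHORES($s$) is exact $\iff$ $\bar d\le s+1$ or* E($s$) *holds.*

*(ii) Suppose that $\bar d\ne s+3$ or that $H$ is symmetric. Then ORTHODIR($s+1$) is exact $\iff$ $\bar d\le s+2$ or* E($s$) *holds.*

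*(iii) Condition* E($s$) *holds with the real polynomial $P$ if and only if $Z=Z_0+S$, where $Z_0$ and $S$ are real, $Z_0A=P(A)^TZ_0$, and $S$ and $SA$ are skew-symmetric. If $Z$ or $H$ is symmetric, one can take $S=0$.*

*Proof.* (i) The case $\bar d\le s+1$ is trivial, and Theorem 5.2 covers $\bar d\ge s+3$. It remains to prove necessity when $\bar d=s+2=n+1$.

Use Section 4 with $G=Z$. Exactness gives $c_{0,n}=0$ on $\Omega$. For $x\in\Omega$, the vector $v_{n+1}(x)$ lies in $K(x)=K_{n+1}(x)$ and is orthogonal to that space, so it is zero. Thus (4.2) holds. Apply Lemma 4.3 at a real point of $\Omega$, and extend the resulting identity between real vectors sesquilinearly. Lemma 6.1 shows that $A$ is diagonalizable, and Lemma 4.4(iii) gives E($s$).

(ii) The case $\bar d\le s+2$ is trivial, and Theorem 5.2 covers $\bar d\ge s+4$. If $\bar d=s+3$, exactness gives $\Delta_nc_{0,n}\equiv0$ for $G=H$. For symmetric $H$, Lemma A.1 of the appendix yields (4.2), and Lemma 4.4(i) applies.

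(iii) Given such a decomposition, we have $SA=A^TS$ and hence $E=S(A-P(A))$. Every $SA^k$ is skew-symmetric, so E($s$) holds.

Conversely, assume E($s$). By Lemmas 4.1 and 6.1, $A$ is diagonalizable. Let $\Pi_\lambda$ be its spectral projectors, and write $M_{\lambda\lambda'}=\Pi_\lambda^TM\Pi_{\lambda'}$ for any matrix $M$. From $EA=A^TE$ we get $E_{\lambda\lambda'}=0$ for $\lambda\ne\lambda'$. Also $E_{\lambda\lambda}=(\lambda-P(\lambda))Z_{\lambda\lambda}$ is skew-symmetric. Put
$$S=\sum_{\lambda:\,P(\lambda)\ne\lambda}Z_{\lambda\lambda}.$$
The index set is closed under conjugation, so $S$ is real. Each summand is skew-symmetric and satisfies $Z_{\lambda\lambda}A=\lambda Z_{\lambda\lambda}$, so $S$ and $SA$ are skew-symmetric. Finally $SA-P(A)^TS=E$, so $Z_0=Z-S$ has the required property.

If $Z$ is symmetric, each summand is also symmetric, so $S=0$ and $E=0$. If $H$ is symmetric, the same argument applied to $H$ gives $EA=0$. ∎

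The matrix $Z_0$ has the same symmetric part as $Z$ and is therefore definite. By Lemma 4.1, $S$ contributes nothing to (1.2) when $r$ is real. So in the definite case, real data enlarge the class of suitable auxiliary matrices by exactly those terms that the iteration cannot detect.

## 7. THE CASE $s>1$

Let $\mathbb F=\mathbb C$. We first show that, when $Z$ is nonsingular and (1.3) holds, breakdown is confined to a null set.

**THEOREM 7.1.** *If $Z$ is nonsingular and (1.3) holds, then $\nu(A,Z)=\bar d$. For almost every $r\in\mathbb C^N$, each of ORTHODIR($s+1$), ORTHOMIN($s$), and ORTHORES($s$) solves (1.1) in $\bar d$ steps without breakdown.*

*Proof.* Let $\mathcal A$ be the algebra of polynomials in $A$; it has dimension $\bar d$. Since $P(A)$ is similar to $A^*$, its minimal polynomial has degree $\bar d$, so it generates $\mathcal A$. The map $M\mapsto Z^{-1}M^*Z$ sends $P(A)$ to $A$. It is therefore a conjugate-linear automorphism of $\mathcal A$.

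For nonzero $g$, multiplication by $g(A)$ on $\mathcal A$ has nullity at most $\deg g$. The same is then true of multiplication by $M=Z^{-1}g(A)^*Z$. If $\dim K(r)=\bar d$, the action of $\mathcal A$ on $K(r)$ is isomorphic to its action on itself. Hence
$$\operatorname{rank}g(A)^*Zh(A)=\operatorname{rank}Mh(A)\ge\bar d-\deg g-\deg h .$$
Thus $\nu=\bar d$. Almost every $r$ is $\bar d$-admissible, and for such $r$ we have $v_{\bar d}=0$. Theorem 5.3 and (2.2) complete the proof. ∎

Suppose that $Z$ is definite and that (1.3) holds with $\deg P=s\ge2$. By Lemma 6.1, $A$ has $\bar d$ distinct eigenvalues, all satisfying $P(\lambda)=\bar\lambda$. Khavinson and Świątek [10] proved that this equation has at most $3s-2$ solutions, so $\bar d\le3s-2$. This limitation depends on definiteness.

**THEOREM 7.2.** *Let $s\ge2$. Consider nonsingular $A$ and $Z$ for which $s$ is the least degree of a polynomial with $ZA=P(A)^*Z$. If $Z$ is Hermitian, then $\bar d\le s^2$, and this bound is attained. Without the Hermitian assumption, $\bar d$ can be arbitrarily large.*

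*Proof.* For Hermitian $Z$, taking adjoints gives $A^*Z=ZP(A)$. Hence $ZA=\bar P(A^*)Z=Z\bar P(P(A))$. So $A$ is annihilated by $\bar P(P(z))-z$, which has degree $s^2$.

Let $N>s$ be prime to $s$. With indices modulo $N$, define permutation matrices by $Ue_j=e_{j+1}$ and $Ze_j=e_{-sj}$. Then $ZU=(U^s)^*Z$. Thus $A=U+2I$ satisfies (1.3) with $P(z)=(z-2)^s+2$, and $\bar d=N$. No smaller degree is possible, because $Z$ determines $P(A)$ and $\bar d>s$.

For $N=s^2-1$ the permutation $Z$ is an involution, so $Z$ is symmetric. The pair $A\oplus(2)$, $Z\oplus(1)$ satisfies the same identity and has $\bar d=s^2$. ∎

## 8. COUNTEREXAMPLES

Over $\mathbb C$, the number $m=s+2$ in statement 3 of Theorem 5.2 cannot be lowered, since the first $s+1$ steps involve no truncation. The following examples concern real data.

### *The Identity (1.3) Is Not Necessary*

**EXAMPLE 8.1.** Let $J_1,J_2$ be the real $4\times4$ matrices of left multiplication by the quaternions $i,j$. They anticommute, their squares are $-I$, and $J_1$, $J_2$, $J_2J_1$ are skew-symmetric. With $D=\operatorname{diag}(1,\dots,\ell)$, put
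$$A=I+D\otimes J_1,\qquad Z=I+I_\ell\otimes J_2 .$$
Both $Z$ and $ZA$ have symmetric part $I$, so both are definite. Also $\bar d=2\ell$. For $P(z)=2-z$ we have $P(A)^T=A$, and
$$E=ZA-AZ=2D\otimes J_2J_1,\qquad EA=E-2D^2\otimes J_2 .$$
These matrices are skew-symmetric, so ORTHOMIN(1), ORTHORES(1), and ORTHODIR(2) are exact over $\mathbb R$.

However, (1.3) fails for every degree. Since $A$ is normal, (1.3) and Lemma 6.1 would give $P(A)=A^*$, and hence $ZA=AZ$. Over $\mathbb C$, therefore, ORTHOMIN($s$) is exact only for $s\ge2\ell-1$.

### *Agreement for $s+2$ Steps Is Not Sufficient*

**EXAMPLE 8.2.** Let $s\ge1$ and $n=s+1$. We use a real normal matrix $U$ with distinct nonreal eigenvalues. Its skew-symmetric part $S$ is nonsingular and commutes with $U$. The symmetric part of $U^TS$ is $-S^2$, which is positive definite.

- For odd $s$, take $U$ orthogonal, of even order at least $s+3$. Put $A_0=U$, $G=U^TS$, and $\mathcal I=\{0,\dots,n\}$.
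- For even $s$, take $U=I+S$, of even order at least $s+2$. Put $A_0=U\oplus(0)$, $G=U^TS\oplus(1)$, and $\mathcal I=\{1,\dots,n\}$.

Let $A=A_0+\sigma I$, with $\sigma$ so large that $A$ is nonsingular and $GA$ and $GA^{-1}$ are definite. Then $\bar d=N\ge s+3$. The value $N=s+3$ is allowed, as are arbitrarily large values.

Let $r$ be real and $(s+2)$-regular, and let $r_1$ be its part on which $U$ acts. The matrix $[(U^ir_1,SU^jr_1)]_{i,j\in\mathcal I}$ is skew-symmetric of odd order, so it has a nonzero null vector $(f_j)$. Put $f(z)=\sum_{j\in\mathcal I}f_jz^j$, $y=f(A_0)r$, and $y_1=f(U)r_1$. For even $s$ the last component of $y$ is zero. In both cases,
$$(A_0^ir,Gy)=(U^{i+1}r_1,Sy_1)=0\quad(0\le i<n),\qquad (r,GA_0y)=(U^TUr_1,Sy_1)=0 .$$
The last equality holds because $U^TU=I$ for odd $s$, while $U^TU=2U-U^2$ for even $s$. Since $\Delta_n\ne0$, the vector $y$ is a nonzero multiple of $v_n$. Thus $(r,GAv_n)=0$, which is C($s,s+2$) for $G$.

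Nevertheless E($s$) fails. The matrix $A$ has a real cyclic vector, so E($s$) and Lemma 4.1 would give $E=0$. By Lemma 6.1, some polynomial $P_0$ of degree at most $s$ would then satisfy $P_0(\lambda)=\bar\lambda$ on the spectrum of $A_0$. For odd $s$, the nonzero polynomial $zP_0(z)-1$ would have at least $s+3$ roots. For even $s$, we would have both $P_0=2-z$ and $P_0(0)=0$.

With $Z=G$, ORTHOMIN($s$) produces the first $s+2$ iterates for almost every real residual, yet it is not exact. With $H=G$ and $N=s+3$, ORTHODIR($s+1$) is exact over $\mathbb R$, while ORTHOMIN($s$) and ORTHORES($s$) are not. So for every $s\ge1$, the equivalence in [9, Theorem 5.8] does not carry over to real residuals at $\bar d=s+3$, and the restriction in Theorem 6.2(ii) is needed.

### *Admissibility for $s+2$ Steps Is Not Sufficient*

**EXAMPLE 8.3.** Write vectors in $\mathbb R^6$ as $(r_0,r_1,r_2)$, with $r_k=(\alpha_k,\beta_k)$. Let $J(r_0,r_1,r_2)=(0,r_0,r_1)$, $A=I+J$, and
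$$Z=\begin{pmatrix}0&0&Z_1\\0&Z_2&0\\Z_3&0&0\end{pmatrix},\quad Z_1=\begin{pmatrix}1&2\\-2&0\end{pmatrix},\quad Z_2=\begin{pmatrix}0&2\\-1&0\end{pmatrix},\quad Z_3=\begin{pmatrix}0&2\\-2&1\end{pmatrix}.$$
The numbers $m_{ij}=(J^ir,ZJ^jr)$ vanish for $i+j\ge3$, and
$$[m_{ij}]_{0\le i,j\le2}=\begin{pmatrix}\alpha_0\alpha_2+\alpha_1\beta_1+\beta_0\beta_2&\alpha_0(\alpha_1+\beta_1)&\alpha_0^2\\ \beta_0(\alpha_1+\beta_1)&\alpha_0\beta_0&0\\ \beta_0^2&0&0\end{pmatrix}.$$
The vector $(1,1,0,0,2,0)$ is 3-admissible. No vector is 4-admissible, since $\bar d=3$.

Every real 3-admissible vector has $\alpha_0\beta_0\ne0$ and satisfies $m_{0,j+1}=(\alpha_0/\beta_0)m_{1j}$ for all $j$. This gives C(1,3), so ORTHOMIN(1) is exact over $\mathbb R$. Condition E(1), however, would give constants $a,c$ with $m_{0,j+1}=am_{0j}+cm_{1j}$ for all real $r$ and all $j$. The case $j=2$ forces $a=0$, and then $j=1$ requires $\alpha_0^2=c\alpha_0\beta_0$ identically, which is false. Here the polynomial $P_x$ of Section 4 varies from one Krylov space to another.

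## APPENDIX A. ORTHODIR WITH A REAL SYMMETRIC FORM

We use the notation of Section 4.

**LEMMA A.1.** *Let $\mathbb F=\mathbb R$, let $G$ be symmetric and definite, and let $\bar d=n+2$. If $\Delta_nc_{0,n}\equiv0$, then (4.2) holds.*

*Proof.* Put $d=n+2\ge3$. It suffices to prove $c_{0,n+1}(r)=c_{1,n+1}(r)=0$ for each real $r$ with $\dim K(r)=d$. Let $W$ be the complex span of $K(r)$. On $W$ the form $[\cdot,\cdot]$ is symmetric and nondegenerate. The restriction of $T$ to $W$ is nonderogatory, and so is its adjoint $B$.

(1) *Reformulation.* For $v\in W$ cyclic for $B$, define $x(v)\in W$ by
$$[x(v),B^jv]=0\quad(0\le j\le d-2),\qquad [x(v),B^{d-1}v]=1 .$$
Then $[T^ix(v),B^jv]$ is $0$ for $i+j<d-1$ and $1$ for $i+j=d-1$. So $x(v)$ is cyclic for $T$, and the orthogonal complement of $K_k(x(v))$ in $W$ is spanned by $v,\dots,B^{d-k-1}v$. Interchanging $T$ and $B$ shows that $r=x(v)$ for some real $v$.

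Put $\rho(v)=[v,Bv]/[v,v]$. For real cyclic $v$, the vectors $v_{n+1}$ and $v_n$ belonging to $x(v)$ are nonzero multiples of $v$ and $(B-\rho(v))v$, respectively. The hypothesis therefore gives
$$[x(v),T(B-\rho(v))v]=0. \tag{A.1}$$
As an identity between rational functions, (A.1) holds for all cyclic $v\in W$ with $[v,v]\ne0$. We must prove
$$[x(v),Tv]=[Tx(v),Tv]=0, \tag{A.2}$$
and it is enough to do so on a nonempty open subset of $W$.

(2) *Constant $\rho$.* If $\rho\equiv c$, polarization gives $B=2c-T$ on $W$. Then $c_{ij}(r)=0$ for $j>i+1$, whereas $c_{01}(r)=-\Delta_2/\Delta_1\ne0$. The hypothesis forces $n\ge2$, and the conclusion follows.

(3) *Nonconstant $\rho$.* The quadratic form $[y,y]$ has rank $d\ge3$ and so is irreducible. It does not divide $[y,By]$. Hence
$$\Sigma=\{y\in W:[y,y]=[y,By]=0\}$$
has dimension $d-2$, and the vectors $(B-\theta)y$ with $y\in\Sigma$, $\theta\in\mathbb C$ lie in a proper algebraic subset of $W$.

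The polynomial $f(v,\theta)=[v,\operatorname{adj}(\theta-B)v]$ has degree $d-1$ in $\theta$, with leading coefficient $[v,v]$. If $\theta$ is an eigenvalue of $B$, the adjugate has rank one, so $f(\cdot,\theta)$ is a product of two nonzero linear forms. There is consequently a nonempty open set $O$ of cyclic vectors $v$, with $[v,v]\ne0$, such that for every root $\theta$ of $f(v,\cdot)$ the vector $y=(B-\theta)^{-1}v$ exists and lies outside $\Sigma$.

For such a root, $[y,(B-\theta)y]=0$. Hence $[y,y]\ne0$ and $\rho(y)=\theta$. Moreover $y$ is cyclic and $x(y)=(T-\theta)x(v)$. Equation (A.1) at $y$ becomes
$$[(T-\theta)x(v),Tv]=0 .$$
Thus (A.2) holds on the open subset of $O$ where $f(v,\cdot)$ has two distinct roots.

If that subset were empty, then $f(v,\theta)=[v,v](\theta-\theta(v))^{d-1}$ on $O$, with $\theta(v)$ analytic. Since $d-1\ge2$, the function $[v,(B-\theta)^{-1}v]$ would have zero differential at $(v,\theta(v))$. But in the local coordinates $(y,\theta)$ this function is $[y,(B-\theta)y]$, whose derivative with respect to $\theta$ is $-[y,y]\ne0$. This contradiction completes the proof. ∎
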